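# A Divisibility Law for Over-specified Top-K Sparse Softmax Gating Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of unknown order is usually fitted by a larger one, because the larger model contains the smaller. We show that this principle fails for sparse Gaussian mixtures of experts. With the standard gate, a model that activates $L$ experts can reproduce a nondegenerate top-$K$ model if and only if **$K$ divides $L$**. This holds for any number of fitted experts and any continuous router. When $L>K$ is not a multiple of $K$, we find the price of approximation. The best Hellinger error of $M$-Lipschitz models has order $1/M$. Affine routers of unrestricted norm need on the order of $k_*^{\nu}$ experts, where $k_*$ is the true number of experts and $\nu$ is an explicit function of $K$ and $L$ that equals $K$ at $L=K+1$. We then turn to the compact model of Nguyen et al. (2024), for which every sufficiently large active count was stated to be consistent. For $K\ge3$, its only consistent fits split every true expert into exactly $L/K$ copies. Maximum likelihood therefore selects the number of experts without a penalty, and its parameter rates are governed by $L/K$ alone.

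## 1 Introduction

A mixture of experts (MoE) combines several regression models through an input-dependent gate (Jacobs et al., 1991). Its sparse version evaluates only the highest-scoring experts (Shazeer et al., 2017). It therefore has two sizes, the total and the active number of experts, and neither is known in practice. For ordinary mixtures and dense gates it is safe to over-specify the size: parameter estimation slows down, but density estimation does not (Ho & Nguyen, 2016; Ho et al., 2022; Nguyen et al., 2023).

Nguyen et al. (2024) asked how many experts an over-specified sparse model must activate for its density estimate to converge. They proposed a threshold, above which the rates would match those of the dense gate. Later work treats expert recovery when both sizes are known (Nguyen et al., 2026), equivalence of models with the same active count (Tran et al., 2025), and risk relative to the best model in a class (Ghosh et al., 2026; He et al., 2026). Boix-Adserà & Rigollet (2025) show that layers with fewer, larger active experts are less expressive. To our knowledge, no obstruction to activating *more* experts has been identified. We show that there is one, and that the answer to the question is arithmetic.

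**Problem setup.** We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\mathbb R$ with conditional density

$$g_*(y|x)=\sum_{j\in S(x)}p_j(x)\,f(y|\theta_j^*(x)),\qquad p_j(x)=\frac{\exp(s_j^*(x)+\beta^*_{0j})}{\sum_{l\in S(x)}\exp(s_l^*(x)+\beta^*_{0l})}.\tag{1}$$

Here $f(\cdot|\mu,\sigma)$ is the Gaussian density with mean $\mu$ and variance $\sigma$. The $k_*$ experts are $\theta_j^*(x)=(a_j^{*\top}x+b_j^*,\sigma_j^*)$, their scores are $s_j^*(x)=\beta_{1j}^{*\top}x$, and $S(x)$ indexes the $K$ largest scores. We take $2\le K<k_*$. The fitted model activates $L$ experts, a number written $\overline K$ by Nguyen et al. (2024).

**Universal assumptions.**

**(U.1) Inputs:** $X$ has bounded support and a bounded density, which is bounded away from zero near the origin.

**(U.2) Nondegenerate router:** $\beta^*_{11},\dots,\beta^*_{1k_*}$ are affinely independent.

**(U.3) Distinct experts:** the pairs $(b_j^*,\sigma_j^*)$ are distinct.

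Assumption (U.2) is generic when $k_*\le d+1$, the usual regime in deep networks. It says that every score vector occurs up to an additive constant. In particular, every $K$-set $S$ is selected on a nonempty open cone, which we call the *cell* of $S$.

**Challenge discussion.** At a single input, a mixture of $L>K$ Gaussians can always reproduce $g_*$. Any obstruction must therefore come from the way different inputs fit together. Moreover, the number of fitted experts is unbounded and their roles may change with the input, so we cannot start from a Taylor expansion around the true parameters.

**Contributions.** We treat two gates (see Table 1).

**1. Standard gate:** The same logits select and weight the experts. We prove the divisibility law, with the sharp approximation error for Lipschitz models (Theorem 1). We also find the order of the number of experts that affine routers need (Theorem 2).

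**2. Slope-ranked gate:** Intercepts enter the weights but not the selection, as in (1). For $K\ge3$ we classify all consistent sequences of models (Theorem 3), which disproves the over-specified density theorem of Nguyen et al. (2024). We then derive the rates in the consistent case (Theorem 4).

*Table 1: Fitting a top-$K$ model with $L>K$ active experts.*

| Fitted model | $L=mK$ | $K\nmid L$ |
|---|---|---|
| Standard gate, $M$-Lipschitz | exact | error $\asymp1/M$ with unlimited experts |
| Standard gate, affine, any norm | exact with $mk_*$ experts | needs $\asymp k_*^\nu$ experts, $2\le\nu\le K$ |
| Slope-ranked gate, compact, $K\ge3$ | likelihood selects $mk_*$ experts | error bounded away from zero |

**High-level proof ideas.** An expert can enter or leave the active set only in last place. Under the standard gate, it then carries the smallest active weight, so mass moves in quanta of that size. Along a cell boundary the true density jumps, which keeps the quantum large. The true weights of experts that stay active are continuous, so these experts cannot gain or lose a copy. Each true expert thus has a fixed number of copies along the boundaries. These numbers sum to $L$ in every cell, which forces them to equal $L/K$.

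**Organization.** Sections 2 and 3 treat the two gates. Section 4 gives practical implications and Section 5 concludes. All proofs not given in the text are in the appendices.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $s^*_{(r)}$ for the $r$-th largest true score. The Hellinger and total variation distances are normalized so that $h^2\le V\le\sqrt2\,h$. The error of a conditional density $g$ is

$$H(g):=\big(\mathbb E_X\,h^2(g(\cdot|X),g_*(\cdot|X))\big)^{1/2}.$$

Constants may depend on the true model, the law of $X$, $L$, and the set $\Omega$ of Section 3. They never depend on $M$ or on the number of fitted experts.

## 2 Over-specified Settings with the Standard Gate

In this section the true intercepts $\beta^*_{0j}$ are zero, so that (1) itself has the standard gate. A fitted model has a finite number $k\ge L$ of logits $s_i:\mathbb R^d\to\mathbb R$ and experts $\theta_i:\mathbb R^d\to\mathbb R\times(0,\infty)$. Its density is

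$$g(y|x)=\sum_{i\in A(x)}w_i(x)f(y|\theta_i(x)),\qquad w_i(x)=\frac{e^{s_i(x)}}{\sum_{l\in A(x)}e^{s_l(x)}},\tag{2}$$

where $A(x)$ indexes the $L$ largest logits. Ties are always broken by index.

Fix $\Delta>0$ such that the points $\theta_j^*(0)$ are at least $6\Delta$ apart. Fix a closed ball $B$ about the origin on which the density of $X$ is bounded below and $\|\theta_j^*(x)-\theta_j^*(0)\|\le\Delta$ for all $j$. Let $p_0>0$ be a lower bound for the active true weights on $B$, and put $w_0=p_0/(4L)$.

Expert $i$ has *label* $j$ at $x$ if $\|\theta_i(x)-\theta_j^*(0)\|\le2\Delta$. Let $m_j(x)$ count the active experts with label $j$, and let $w_-(x)$ be the smallest active weight. A point of $B$ lying in a cell is *accurate* if $h^2(g(\cdot|x),g_*(\cdot|x))\le\varepsilon$. Two points are *close* if every $s_i$, $\theta_i$ and $s_j^*$ changes by at most $\eta$ between them.

**Lemma 1 (Conservation of copies).** *There are $\varepsilon,\eta>0$, independent of the fitted model, such that any two close accurate points $x,x'$ satisfy:*

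*(a) If $S(x)\ne S(x')$, then $w_-(x),w_-(x')\ge w_0$.*

*(b) If $w_-(x),w_-(x')\ge w_0$, then $\sum_{j\in S(x)}m_j(x)=L$, and $m_j(x)=m_j(x')$ for all $j\in S(x)\cap S(x')$.*

Appendix A.1 proves the lemma. Let $\mathcal F_L(M)$ be the set of models (2), of all sizes, whose logits and experts are $M$-Lipschitz. It includes neural routers and experts of any architecture.

**Theorem 1 (Divisibility law).** *A model (2) with continuous logits and experts can attain $H(g)=0$ if and only if $K$ divides $L$. For all sufficiently large $M$,*

$$\inf_{g\in\mathcal F_L(M)}H(g)\ \begin{cases}=0,&K\mid L,\\ \asymp 1/M,&K\nmid L,\ L>K,\\ \asymp1,&L<K.\end{cases}$$

*In the middle case, $(L-K+1)k_*$ experts suffice for the upper bound.*

The proof is in Appendix A.2. If $K\nmid L$, no estimator with values in a fixed class $\mathcal F_L(M)$ is consistent, however fast its number of experts grows. Reaching error $n^{-1/2}$ requires $M\gtrsim\sqrt n$.

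The upper bound uses a nonlinear router. We next ask what can be done with affine logits and experts $\theta_i(x)=(a_i^\top x+b_i,\sigma_i)$, with no bound on any parameter. Let $k_L$ be the least $k$ for which such models with $k$ experts make $H$ arbitrarily small.

**Theorem 2 (Number of experts).** *Let $L>K$, $m=\lceil L/K\rceil$, and*

$$\nu=K+1-\Big\lfloor\frac{L-K}{m-1}\Big\rfloor .$$

*Then*

$$\binom{k_*}{\nu}\Big/\binom K\nu\ \le\ k_L\ \le\ mk_*\binom{k_*}{\nu-1}.$$

*In particular, $(k_*/K)^\nu\le k_L\le mk_*^\nu$.*

The proof is in Appendix A.3. The exponent is $1$ exactly when $K\mid L$, and it is not monotone in $L$. For $K=8$ it takes the values $8,7,\dots,1$ at $L=9,10,\dots,16$ and returns to $5$ at $L=17$. A top-8 model with 256 experts is reproduced by a top-16 model with 512 experts. A top-9 model needs at least $\binom{256}{8}>4\times10^{14}$ experts to approximate it arbitrarily well.

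## 3 Over-specified Settings with the Slope-ranked Gate

We now allow arbitrary true intercepts and use the fitted class of Nguyen et al. (2024). Let $\Omega\subset\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R\times(0,\infty)$ be compact. For $G=(\beta_{0i},\beta_{1i},a_i,b_i,\sigma_i)_{i\le k}\in\Omega^k$ with $k\ge L$, put

$$\bar g_G(y|x)=\sum_{i\in A(x)}\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_{l\in A(x)}\exp(\beta_{1l}^\top x+\beta_{0l})}\,f(y|a_i^\top x+b_i,\sigma_i),$$

where $A(x)$ now indexes the $L$ largest values of $\beta_{1i}^\top x$. The last active expert need no longer have the smallest weight, so a different argument is required.

Call $G$ an *$m$-fold clone* if its experts split into sets $\mathcal C_1,\dots,\mathcal C_{k_*}$ of size $m$ such that, for some $v\in\mathbb R^d$, some $c>0$, and all $j$ and $i\in\mathcal C_j$,

$$\beta_{1i}=\beta^*_{1j}+v,\qquad(a_i,b_i,\sigma_i)=(a_j^*,b_j^*,\sigma_j^*),\qquad\sum_{l\in\mathcal C_j}e^{\beta_{0l}}=c\,e^{\beta^*_{0j}}.$$

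When $L=mK$, such a clone reproduces $g_*$. There is no other way even to approach $g_*$.

**Theorem 3 (Consistent fits are clones).** *Let $K\ge3$. Suppose that $G_n\in\Omega^{k_n}$ and $H(\bar g_{G_n})\to0$, with arbitrary sizes $k_n\ge L$. Then $L=mK$ for an integer $m$, we have $k_n=mk_*$ for all large $n$, and every limit point of $(G_n)$ is an $m$-fold clone. In particular,*

$$K\nmid L\quad\Longrightarrow\quad\inf_{k\ge L}\ \inf_{G\in\Omega^k}H(\bar g_G)>0 .$$

The proof is in Appendix B.1. Theorem 3 of Nguyen et al. (2024) states a parametric density rate once $L$ is at least the total size of any $K$ Voronoi cells of fitted experts. This covers the fit with one extra expert and $L=K+1$. Under (U.1)–(U.3) and $K\ge3$, that fit is inconsistent. The likelihood inequality used there requires $g_*$ to belong to the fitted class, which fails here.

The restriction $K\ge3$ is necessary for this gate.

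**Proposition 1.** *If $K=2$, $L\ge2$ and $\Omega$ is large enough, then some $G$ has $H(\bar g_G)=0$.*

*Proof.* For each $j$, take $L-1$ copies of expert $j$ with slope $3\beta^*_{1j}$ and intercept $\beta^*_{0j}-\log(L-1)$. For each ordered pair $j\ne l$, take one copy of expert $l$ with slope $2\beta^*_{1j}+\beta^*_{1l}$ and intercept $\beta^*_{0l}$. When the true scores are distinct, the top $L$ fitted scores are $3s^*_{(1)}$, repeated $L-1$ times, and $2s^*_{(1)}+s^*_{(2)}$. The common term $2s^*_{(1)}$ cancels in the softmax. ∎

**Parameter loss.** Let $L=mK$ with $m\ge2$. For $G$ with $mk_*$ experts, we adapt the Voronoi loss of Nguyen et al. (2024) as follows:

$$\begin{aligned}\mathcal D(G):=\inf\sum_{j=1}^{k_*}\Big\{&\Big|\sum_{i\in\mathcal C_j}e^{\beta_{0i}}-ce^{\beta^*_{0j}}\Big|+\sum_{i\in\mathcal C_j}\|\beta_{1i}-\beta^*_{1j}-v\|\\&+\sum_{i\in\mathcal C_j}\big(\|a_i-a_j^*\|^2+|b_i-b_j^*|^{2m}+|\sigma_i-\sigma_j^*|^m\big)\Big\}.\end{aligned}$$

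The infimum is over $v$, $c$ and partitions into sets of size $m$. For $m=1$, we set all exponents equal to one.

**Theorem 4 (Order selection and estimation rates).** *Let $K\ge3$ and $L=mK$, and suppose that $\Omega^{mk_*}$ contains an $m$-fold clone.*

*(a) There is $\varepsilon_0>0$ such that every $G$ with $H(\bar g_G)\le\varepsilon_0$ has exactly $mk_*$ experts and satisfies $\mathcal D(G)\lesssim H(\bar g_G)$.*

*(b) Let $mk_*\le k_n=o(n/\log n)$. Let $\widehat G_n$ be a maximum likelihood estimator (MLE) over $\bigcup_{L\le k\le k_n}\Omega^k$, or any estimator in this set with likelihood at least that of $g_*$. Then, with probability $1-O(n^{-c})$, it has exactly $mk_*$ experts and*

$$H(\bar g_{\widehat G_n})+\mathcal D(\widehat G_n)\lesssim\sqrt{\log(n)/n}.$$

The proof is in Appendix B.2. We make two remarks.

**(i)** Up to logarithms, the rates are $n^{-1/2}$ for gate slopes and total weights, $n^{-1/4}$ for $a_j^*$, $n^{-1/(4m)}$ for $b_j^*$, and $n^{-1/(2m)}$ for $\sigma_j^*$. For $m=1$ they are all $n^{-1/2}$. None depends on $k_n$. The slow rates that Nguyen et al. (2024) attribute to an interaction between gate and experts do not occur, because selection ties the gate slopes of the copies together.

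**(ii)** For $m\ge2$, the three expert exponents are locally minimax over the fitted class when $\Omega$ is large enough (Appendix B.3).

## 4 Practical Implications

**1. The active count cannot be tuned one step at a time:** Under the standard gate, the counts that fit exactly are $K,2K,3K,\dots$. A search that lowers $L$ until the fit deteriorates can stop at any of them.

**2. Splitting is the safe enlargement:** The map $(k_*,K)\mapsto(mk_*,mK)$ is the scaling used in fine-grained expert segmentation (Dai et al., 2024). In the setting of Theorem 3, it is the only enlargement that preserves consistency.

**3. The total count can select itself:** In the setting of Theorem 4, a surplus expert cannot hide, because it is selected somewhere and displaces a needed one. A generous upper bound on the number of experts costs nothing asymptotically.

## 5 Conclusion and Future Directions

Sparse Gaussian MoE models are nested according to divisibility of their active counts. We have found the cost of violating this order, in Lipschitz constant and in number of experts, and the estimation rates when it is respected.

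Our results concern mixtures of conditional distributions. They do not cover layers that only average the outputs of their experts, where different experts can cancel. The lower bounds on the error are also local, and we have not tracked how their constants depend on $d$ and $k_*$. A version of Theorem 2 at a prescribed accuracy would show how visible the obstruction is in large models.

## A Proofs for the Standard Gate

A finite Gaussian mixture determines its mixing measure (Teicher, 1963). We use the following stable form, which holds for any true intercepts.

**Lemma 2.** *For each $\delta>0$ there is $\varepsilon>0$ with the following property. If $x\in B$ and a Gaussian mixture $q=\sum_{i\le L}w_if(\cdot|\theta_i)$ satisfies $h^2(q,g_*(\cdot|x))\le\varepsilon$, then*

$$\sum_{i:\ \|\theta_i-\theta_j^*(x)\|\le\delta}w_i\ \ge\ p_j(x)-\delta\qquad\text{for all }j\in S(x).$$

*Proof.* Otherwise take counterexamples $(x_n,q_n)$ with $\varepsilon\to0$. Along a subsequence, $S(x_n)$ and the violating index $j$ are constant, and $x_n$ and all weights converge. Then $q_n$ converges in total variation to $q_*=\lim g_*(\cdot|x_n)$.

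Suppose that a component with positive limiting weight leaves every compact subset of $\mathbb R\times(0,\infty)$ along a subsequence. Its mass then escapes to infinity or concentrates on shrinking intervals. In either case it lies on sets of vanishing $q_*$-probability, contradicting convergence in total variation. So we may assume that all such components converge. By identifiability, the limiting mixing measure is that of $q_*$, which contradicts the violated inequality. ∎

### A.1 Proof of Lemma 1

Take $\delta=\min\{\Delta,w_0/(4K)\}$ and the corresponding $\varepsilon$ from Lemma 2. Choose $\eta\le\Delta$ with $(2L+1)(e^{4\eta}-1)<w_0/2$. In particular, $e^{2\eta}\le2$.

Let $W_j(x)$ be the total active weight with label $j$. At an accurate point, $W_j\ge p_j-\delta$ for $j\in S(x)$. Since weights sum to one, $|W_j-p_j|\le K\delta$, and every active expert of weight above $K\delta$ has a label in $S(x)$. If an expert has labels at two close points, these labels agree, since $4\Delta+\eta<6\Delta$.

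Let $\phi$ be the $L$-th largest logit, and let $Z=\max_{|A|=L}\sum_{i\in A}e^{s_i}$ be the softmax denominator. Both $\phi$ and $\log Z$ change by at most $\eta$ between $x$ and $x'$. Hence $w_-=e^\phi/Z$ changes by a factor of at most $e^{2\eta}$, as does the weight of any expert active at both points. If $i\in A(x)\setminus A(x')$, then $s_i(x)\le s_i(x')+\eta\le\phi(x')+\eta\le\phi(x)+2\eta$. Therefore

$$w_-(x)\le w_i(x)\le e^{2\eta}w_-(x).\tag{3}$$

The same holds with $x$ and $x'$ exchanged.

**Part (a).** Take $j\in S(x)\setminus S(x')$. Some active expert $i$ with label $j$ has $w_i(x)\ge(p_0-\delta)/L\ge2w_0$. If it were active at $x'$, its weight there would be at least $w_0>K\delta$. It would then have a label in $S(x')$, necessarily $j$, which is impossible. So (3) gives $w_-(x)\ge w_0$. The argument for $x'$ is symmetric.

**Part (b).** Every active expert now has a label in the true active set, which gives the first claim. For $j\in S(x)\cap S(x')$, split the experts with label $j$ into those that stay, leave and enter. By (3) and the preceding bounds,

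$$\big|W_j(x')-W_j(x)-(m_j(x')-m_j(x))\,w_-(x)\big|\le2L(e^{4\eta}-1).$$

The true model also has the standard gate, so $|p_j(x')-p_j(x)|\le e^{2\eta}-1$. Thus

$$|m_j(x')-m_j(x)|\,w_0\le2K\delta+(2L+1)(e^{4\eta}-1)<w_0,$$

and the two integers are equal. ∎

### A.2 Proof of Theorem 1

If $L=mK$, take $m$ copies of each true expert with logit $s_j^*$. This gives $H=0$. If $L<K$, no point of $B$ is accurate, since accuracy requires $K$ different labels. This gives $H\gtrsim1$. Assume from now on that $L>K$ and $K\nmid L$.

We prove that there are $c,\rho_0>0$ such that, for $\rho\le\rho_0$,

$$\text{if any two points of }B\text{ within distance }3\rho\text{ are close, then }H^2(g)\ge c\rho^2.\tag{4}$$

Uniform continuity then excludes $H=0$ for continuous models, and $\rho=\eta/(3M)$ gives the lower bound for $\mathcal F_L(M)$.

**Step 1 - Paths in the cell boundaries.** By (U.2), there is an interior point $x_0$ of $B$ at which $s_1^*,\dots,s^*_{K+1}$ are equal and exceed all other scores. They remain the top $K+1$ scores on a ball $B_0\subset B$ about $x_0$.

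For $j\le K+1$, put $\tau_j(x)=s_j^*(x)-\min_{l\le K+1}s_l^*(x)$. Let $v(x)\in\mathbb R^{d-K}$ be the orthogonal projection of $x-x_0$ onto the subspace where these $K+1$ scores are equal. The map $x\mapsto(\tau,v)$ is a bi-Lipschitz bijection onto $\{\tau:\min_j\tau_j=0\}\times\mathbb R^{d-K}$.

For $z\in[r,2r]^{K-2}$ and $v\in[-r,r]^{d-K}$, let $\Gamma_{z,v}$ be the path on which $v$ is fixed and $\tau$ follows the polygonal line with vertices

$$\tau^{(l)}=(z_1,\dots,z_{l-1},0,0,0,z_l,\dots,z_{K-2}),\qquad l=1,\dots,K-1.$$

For $K=2$ the path is a single point. Fix $r$ so small that all paths lie in the concentric ball of half the radius of $B_0$. The $l$-th edge consists of the points

$$(z_1,\dots,z_{l-1},\,tz_l,\,0,\,0,\,(1-t)z_l,\,z_{l+1},\dots,z_{K-2}),\qquad0\le t\le1.$$

Thus at least two coordinates vanish everywhere on a path, and every coordinate vanishes at some vertex.

The paths are separated:

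$$\operatorname{dist}(\Gamma_{z,v},\Gamma_{z',v'})\gtrsim\|(z,v)-(z',v')\|.\tag{5}$$

Indeed, on edges $l$ and $l+1$, one linear formula recovers $z$ from $\tau$. The coordinate $z_q$ equals $\tau_q$ for $q<l$, equals $\tau_q+\tau_{q+3}$ for $q\in\{l,l+1\}$, and equals $\tau_{q+3}$ for $q>l+1$. This proves (5) for points on equal or adjacent edges. For edges $l$ and $l'\ge l+2$, the coordinate $\tau_{l+1}$ is zero on the first and at least $r$ on the second. This suffices because $(z,v)$ ranges over a bounded set.

**Step 2 - Every path carries an error.** Take $\rho_0$ below half the radius of $B_0$. For a point $\zeta$ of a path, let $J(\zeta)=\{l:\tau_l(\zeta)=0\}$. For $l\in J(\zeta)$, define the sector

$$\{\zeta+\xi:\ \|\xi\|<\rho,\ \ s_l^*(\xi)<s_j^*(\xi)\text{ for all }j\in[K+1]\setminus\{l\}\}.$$

Its volume is a fixed positive multiple of $\rho^d$, and on it $S(x)=[K+1]\setminus\{l\}$.

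Suppose that every sector along some path contains an accurate point $x(\zeta,l)$. Since $|J(\zeta)|\ge2$, Lemma 1(a) gives $w_-\ge w_0$ at all these points. For $j\in[K+1]$, define

$$n_j(\zeta)=m_j(x(\zeta,l))\quad\text{for any }l\in J(\zeta)\setminus\{j\}.$$

By Lemma 1(b), this does not depend on $l$, and $n_j(\zeta)=n_j(\zeta')$ whenever $\|\zeta-\zeta'\|\le\rho$. So $n_j$ is constant along the path. Every $l$ belongs to some $J(\zeta)$, and hence

$$\sum_{j\in[K+1]\setminus\{l\}}n_j=L\qquad\text{for all }l\in[K+1].$$

All $n_j$ are therefore equal and $L=Kn_1$, a contradiction.

Thus every path has a sector with no accurate point. This sector contributes at least $c\varepsilon\rho^d$ to $H^2$. By (5), we can choose at least $c\rho^{-(d-2)}$ paths at mutual distances above $2\rho$. Their sectors are disjoint, and (4) follows.

**Step 3 - Matching construction.** Let $q=L-K$ and $\lambda\ge q+2$. Put $\alpha_j=(s_j^*-s^*_{(K+1)})_+$ and $\omega_j=(s^*_{(K)}-s_j^*)_+$. Give true expert $j$ one main copy with logit

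$$t_j=s_j^*-\log(1+qe^{-\lambda\alpha_j})-\lambda\omega_j,$$

and $q$ spare copies with logit $t_j-\lambda\alpha_j$. These logits are $O(\lambda)$-Lipschitz.

Fix $x$ with distinct true scores. Subtract $s^*_{(K+1)}$ from all logits, and put $\gamma=s^*_{(K)}-s^*_{(K+1)}>0$. For $j\in S(x)$ we have $\alpha_j\ge\gamma$. The main logit is increasing in $\alpha_j$. The spare logit is $\psi(\alpha_j)$, where

$$\psi(\alpha)=\alpha-\log(e^{\lambda\alpha}+q)$$

is strictly decreasing on $[0,\infty)$. The main logit at $\alpha_j=\gamma$ exceeds $\psi(\gamma)$. For $j\notin S(x)$, all logits are at most $-\log(1+q)-\lambda\gamma<\psi(\gamma)$.

The active set therefore consists of the $K$ main copies from $S(x)$ and the $q$ spares of the expert of rank $K$. That expert receives unnormalized mass exactly $e^{s_j^*}$. Every other $j\in S(x)$ receives $e^{s_j^*}/(1+qe^{-\lambda\alpha_j})$. Hence

$$h^2\le V\le q\exp\{-\lambda(s^*_{(K-1)}-s^*_{(K+1)})\}\le q\sum_{i,j,l\text{ distinct}}e^{-\lambda\max\{|s_i^*-s_j^*|,\,|s_i^*-s_l^*|\}}.$$

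By (U.1) and (U.2), each pair $(s_i^*-s_j^*,\,s_i^*-s_l^*)(X)$ has a bounded density on $\mathbb R^2$. Each term therefore has expectation $O(\lambda^{-2})$, in line with the volume estimates for triple ties in Tran Huu et al. (2026). Taking $\lambda$ to be a small multiple of $M$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $p=\lfloor(L-K)/(m-1)\rfloor$. Since $(m-1)K<L\le mK$, we have $1\le p\le K$, and $\nu=K-p+1$.

**Upper bound.** We have $K-p\le L-pm\le(K-p)m$. So $L-pm$ is a sum of $K-p$ integers in $[1,m]$.

Build one group of experts for each $T\subset[k_*]$ of size $K-p$. Give the members of $T$ these numbers of copies, and give every other true expert $m$ copies. If expert $j$ has $m_{T,j}$ copies in the group, each has logit

$$\lambda\sum_{l\in T}s_l^*(x)+s_j^*(x)-\log m_{T,j}.$$

Fix $x$ with distinct true scores, and let $T$ index the top $K-p$ of them. For large $\lambda$, the group of $T$ outranks all other groups. Within it, the copies of members of $T$ come first, because $m_{T,j}\le m$. The remaining $pm$ places go to the copies of the next $p$ true experts. The fitted density then equals $g_*(\cdot|x)$. By dominated convergence, $H\to0$ as $\lambda\to\infty$. The construction uses at most $mk_*\binom{k_*}{\nu-1}$ experts.

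**Lower bound.** Take models with $k$ experts and $H\to0$. Along a subsequence, the Hellinger error tends to zero at almost every $x\in B$.

**Step 1 - Limiting groups.** Pass to a further subsequence so that each affine function $s_i^n-s_{i'}^n$ either converges, or has diverging norm and converges after normalization. In the second case it tends to $\pm\infty$ at almost every $x$. Convergence of the difference is an equivalence relation, whose classes we call groups. Let $s_i$ be the limit of $s_i^n$ minus the logit of a fixed member of its group.

In the same way, we may assume that each expert either has parameters converging to a limit with positive variance, or has $\theta_i^n(x)$ leaving every compact subset of $\mathbb R\times(0,\infty)$ for almost every $x$. In the first case, write $\theta_i$ for the limit, and give $i$ the label $j$ if $\theta_i(0)=\theta_j^*(0)$.

At almost every $x\in B$, one group dominates all others. Along a subsequence depending on $x$, its active members form a fixed set $A$. This set has $L$ elements, or is the whole group if the group is smaller. No other member of the group has a larger value of $s_i(x)$ than a member of $A$. The limiting weights are the softmax of $s_i(x)$ over $A$. By Lemma 2, the experts in $A$ converge, and their limiting mixing measure is the true one at $x$.

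Fix a $K$-set $S$. Let $x\to0$ through such points in the cell of $S$, along a sequence on which $A$ is a constant set $A_S$. We obtain

$$\sum_{i\in A_S}w_i\,\delta_{\theta_i(0)}=\frac1K\sum_{j\in S}\delta_{\theta_j^*(0)},\qquad w_i\propto e^{s_i(0)}.\tag{6}$$

Moreover, if $i\in A_S$, then $A_S$ contains every $i'$ in the same group with $s_{i'}(0)>s_i(0)$.

**Step 2 - A witness for each cell.** For each fitted expert $i$, define a set of labels $\Lambda(i)$ that does not depend on $S$. If its group has fewer than $L$ members, take all labels in the group. Otherwise, take the label of $i$, if it has one, together with the labels of group members $i'$ with $s_{i'}(0)>s_i(0)$.

We claim that every $S$ contains some $\Lambda(i)$ of size at least $\nu$. If $|A_S|<L$, then $\Lambda(i)=S$ for all $i\in A_S$. Otherwise, let $w\le1/L$ be the smallest weight in (6). Call $j\in S$ *flat* if all its copies in $A_S$ have weight $w$.

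If no label is flat, any expert of weight $w$ has $\Lambda(i)=S$. Suppose instead that $p'\ge1$ labels are flat. Each has $1/(Kw)\ge L/K$ copies, hence at least $m$. Therefore $L\ge p'm+K-p'$, which gives $p'\le p$. For a copy $i$ of a flat label, $\Lambda(i)$ consists of that label and the $K-p'$ labels that are not flat. Its size is at least $\nu$, which proves the claim.

**Step 3 - Counting.** A set of at least $\nu$ labels lies in at most $\binom{k_*-\nu}{K-\nu}$ sets $S$. Hence

$$k\ge\binom{k_*}{K}\Big/\binom{k_*-\nu}{K-\nu}=\binom{k_*}{\nu}\Big/\binom K\nu.\qquad∎$$

## B Proofs for the Slope-ranked Gate

Write $\beta_i=\beta_{1i}$ and $\beta_j^*=\beta^*_{1j}$. By (U.2), there are vectors $\xi_j$ such that $s_l^*(\xi_j)-\mathbf 1\{l=j\}$ does not depend on $l$. Let $r_0$ be the radius of $B$.

### B.1 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence with $k_n=(L/K)k_*$ that converges to an $(L/K)$-fold clone.

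**Step 1 - A countable limit model.** Using polar coordinates, pass to a subsequence such that, for almost every unit vector $u$,

$$\int_0^{r_0}h^2\big(\bar g_{G_n}(\cdot|ru),g_*(\cdot|ru)\big)\,r^{d-1}dr\to0.$$

Choose a countable dense set $\mathcal U$ of such directions at which the true scores are distinct. The active set $A_n(u)$ is constant along each ray.

List the members of each $A_n(u)$ as $L$ sequences of indices. Add the sequences $n\mapsto\min(l,k_n)$ for $l\le Lk_*+1$. By a diagonal argument, we may assume that the parameters along each sequence converge, and that any two sequences are eventually equal or eventually different.

Identify sequences that are eventually equal. This gives a countable family $I$ of experts in $\Omega$, and $L$-sets $A(u)\subset I$ with

$$\beta_i^\top u\ge\beta_{i'}^\top u\qquad(i\in A(u),\ i'\in I\setminus A(u)).$$

If $|I|\le Lk_*$, the added sequences show that $k_n=|I|$ eventually.

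By bounded convergence and continuity in $r$, the softmax mixture over $A(u)$ equals $g_*(\cdot|ru)$ for $0<r\le r_0$. By identifiability, each $i\in A(u)$ coincides at $ru$ with a true expert $j\in S(u)$. The true experts are separated on $B$, so $j$ is constant in $r$. Thus $(b_i,\sigma_i)=(b_j^*,\sigma_j^*)$ and $a_i^\top u=a_j^{*\top}u$. By (U.3), this label $j$ does not depend on $u$.

Let $A_j(u)$ be the members of $A(u)$ with label $j$. Matching the weights shows that

$$\sum_{i\in A_j(u)}e^{\beta_{0i}-\beta^*_{0j}}\,e^{r(\beta_i-\beta_j^*)^\top u}$$

is the same function of $r$ for all $j\in S(u)$. Distinct exponentials are linearly independent, so the measure

$$Q_u:=\sum_{i\in A_j(u)}e^{\beta_{0i}-\beta^*_{0j}}\,\delta_{(\beta_i-\beta_j^*)^\top u}\tag{7}$$

does not depend on $j\in S(u)$.

**Step 2 - Copies above the threshold persist.** Let $\phi(u)=\min_{i\in A(u)}\beta_i^\top u$. This is the $L$-th largest score, so it is Lipschitz on $\mathcal U$ by compactness of $\Omega$. By (7),

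$$\phi(u)=s^*_{(K)}(u)+\min\operatorname{supp}Q_u,\qquad\beta_i^\top u-\phi(u)\ge s_j^*(u)-s^*_{(K)}(u)\quad(i\in A_j(u)).\tag{8}$$

Let $O_j$ be the open set of unit vectors with $s_j^*>s^*_{(K)}$. Near any point of $O_j$, the margin in (8) is bounded below. Hence $A_j(u)\subset A_j(u')$ for all $u,u'\in\mathcal U$ in a small neighbourhood of that point, and by symmetry the two sets are equal.

The cone over $O_j$ consists of the points where at least $k_*-K+1$ scores are strictly below $s_j^*$. It is star-shaped about $\xi_j$ and excludes the origin, so $O_j$ is connected. Therefore $A_j(u)$ is a fixed set $\mathcal C_j$ on $\mathcal U\cap O_j$. These directions span $\mathbb R^d$, so $a_i=a_j^*$ for $i\in\mathcal C_j$.

**Step 3 - Copies share their slope.** Define measures on $\mathbb R^d$ by

$$Q^j=\sum_{i\in\mathcal C_j}e^{\beta_{0i}-\beta^*_{0j}}\,\delta_{\beta_i-\beta_j^*}.$$

Because $K\ge3$, the open set $O_j\cap O_l$ is nonempty. It contains some $u\in\mathcal U$ that separates the distinct atoms of $Q^j+Q^l$. Both measures project to $Q_u$, so they are equal. Call the common measure $Q$. Every $u\in\mathcal U$ lies in some $O_j$, so $Q_u$ is always the projection of $Q$.

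If $l$ has true rank $K+1$ at $u$, the members of $\mathcal C_l$ are inactive. Hence $s^*_{(K+1)}(u)+\max\operatorname{supp}Q_u\le\phi(u)$. Together with (8), this shows that any two atoms $v,v'$ of $Q$ satisfy

$$|(v-v')^\top u|\le s^*_{(K)}(u)-s^*_{(K+1)}(u).$$

By density and homogeneity, this holds on all of $\mathbb R^d$. By (U.2), the right side vanishes on a nonempty relatively open part of each hyperplane $(\beta_j^*-\beta_l^*)^\perp$. These hyperplanes span $\mathbb R^d$, so $v=v'$. Thus $Q=c\,\delta_v$ and $\phi(u)=s^*_{(K)}(u)+v^\top u$.

**Step 4 - There are no other experts.** Suppose that $i\in I$ lies in no $\mathcal C_j$. If $\beta_i^\top u>\phi(u)$ for some $u\in\mathcal U$, then $i$ is active, has some label $j$, and has score $s_j^*(u)+v^\top u$. This forces $u\in O_j$ and $i\in\mathcal C_j$, which we excluded. Therefore

$$(\beta_i-v)^\top u\le s^*_{(K)}(u)\qquad\text{for all }u\in\mathbb R^d.\tag{9}$$

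The right side is at most $\max_j\beta_j^{*\top}u$, so $\beta_i-v$ is a convex combination $\sum_j\lambda_j\beta_j^*$. Taking $u=\xi_j$ in (9) gives $\lambda_j\le0$ for every $j$, a contradiction.

Hence $I=\bigcup_j\mathcal C_j$. For $j\in S(u)$, the subset $A_j(u)\subset\mathcal C_j$ carries the full mass $c$ in (7), so it equals $\mathcal C_j$. Thus $\sum_{j\in S}|\mathcal C_j|=L$ for every $K$-set $S$. Since $K<k_*$, all $|\mathcal C_j|$ equal $L/K$. So $I$ is a clone and $|I|\le Lk_*$, which completes the proof by Step 1. ∎

### B.2 Proof of Theorem 4

Define polynomials $P_r$ by $\exp(\mu z+\sigma z^2/2)=\sum_{r\ge0}P_r(\mu,\sigma)z^r$. The next fact is the upper bound in a conjecture of Ho & Nguyen (2016), which was resolved by Zhang & Zhang (2026). We include a short proof for completeness.

**Lemma 3.** *If $w_1,\dots,w_m>0$ and $\sum_iw_iP_r(\mu_i,\sigma_i)=0$ for $1\le r\le2m$, then all $\mu_i$ and $\sigma_i$ vanish.*

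*Proof.* Normalize $\sum_iw_i=1$ and take $s>\max_i|\sigma_i|$. Comparing moment generating functions shows that

$$F=\sum_iw_if(\cdot|\mu_i,s+\sigma_i)-f(\cdot|0,s)$$

is orthogonal to all polynomials of degree at most $2m$. If $F\ne0$, it therefore has at least $2m+1$ sign changes. These survive a small perturbation that makes the variances distinct. But a nontrivial linear combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ zeros (Kalai et al., 2010), and here $N=m+1$. So $F=0$, and identifiability gives the claim. ∎

**Part (a).** By Theorem 3, if $\varepsilon_0$ is small, then $G$ has $mk_*$ experts and is as near to a clone as we wish. Let $\mathcal C_j$ be the sets of that clone. For $i\in\mathcal C_j$, write $\Delta a_i=a_i-a_j^*$, define $\Delta b_i$ and $\Delta\sigma_i$ likewise, and put $\Delta\mu_i=\Delta a_i^\top x+\Delta b_i$.

Let $V(x)$ be the total variation error at $x$, and let $E=\mathbb E\,V(X)\le\sqrt2H(\bar g_G)$. By compactness, all active weights $w_i(x)$ are bounded below on $B$.

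**Step 1 - Selection ties the gate slopes.** Fix $j\ne l$. Choose an interior point of $B$ at which exactly these two experts tie for ranks $K$ and $K+1$. On a small fixed ball $N$ about it, $G$ activates all copies of the $K-1$ higher experts and the top $m$ members of $\mathcal C_j\cup\mathcal C_l$.

Take $i\in\mathcal C_j$ and $i'\in\mathcal C_l$. Suppose that $(\beta_i-\beta_{i'})^\top x$ and $(\beta_j^*-\beta_l^*)^\top x$ have opposite signs at $x\in N$. Then a copy of a truly inactive expert is active, and Lemma 2 gives $V(x)\gtrsim1$. So the signs disagree on a subset of $N$ of volume $O(E)$.

Let $e$ be the unit vector along $\beta_j^*-\beta_l^*$. Write $\beta_i-\beta_{i'}$ as a positive multiple of $e+\zeta$, where $\zeta\perp e$ is small. The volume of disagreement is at least $\int_D|\zeta^\top x|\,dx$ for a fixed ball $D$ in $e^\perp$. This integral is a norm of $\zeta$, so $\|\zeta\|\lesssim E$.

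Thus $\beta_i-\beta_{i'}$ is within $O(E)$ of the line spanned by $\beta_j^*-\beta_l^*$. By subtraction, so is $\beta_i-\beta_{i''}$ for $i,i''\in\mathcal C_j$. Two choices of $l$ give different lines, and therefore

$$\|\beta_i-\beta_{i''}\|\lesssim E\qquad(i,i''\in\mathcal C_j).\tag{10}$$

**Step 2 - Taylor expansion.** Fix a closed ball $N_S\subset B$ inside the cell of $S$. On it, the active set is $\bigcup_{j\in S}\mathcal C_j$. Let $\rho$ be the maximum of $|\Delta\mu_i|$ and $|\Delta\sigma_i|^{1/2}$ over this set. Put $W_j=\sum_{i\in\mathcal C_j}w_i$ and

$$T=\sum_{j\in S}\Big(|W_j-p_j|+\sum_{r=1}^{2m}\Big|\sum_{i\in\mathcal C_j}w_iP_r(\Delta\mu_i,\Delta\sigma_i)\Big|\Big).$$

Since $\partial_\sigma f=\frac12\partial_\mu^2f$, we have in $L^1(dy)$

$$f(\cdot|a_i^\top x+b_i,\sigma_i)=\sum_{r=0}^{2m}P_r(\Delta\mu_i,\Delta\sigma_i)\,\partial_\mu^rf(\cdot|\theta_j^*(x))+O(\rho^{2m+1}).$$

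The functions $\partial_\mu^rf(\cdot|\theta_j^*(x))$ are linearly independent, because distinct Gaussian densities are independent over the polynomials. By compactness, this holds uniformly on $B$, so $T\lesssim V(x)+\rho^{2m+1}$.

On the other hand, $P_r(t\mu,t^2\sigma)=t^rP_r(\mu,\sigma)$. Lemma 3 and compactness then give $T\gtrsim\rho^{2m}$. Since $\rho$ is small,

$$T+\rho^{2m}\lesssim V(x)\qquad(x\in N_S).\tag{11}$$

**Step 3 - Reading off the parameters.** Put $Z_j=\sum_{i\in\mathcal C_j}e^{\beta_{0i}}$ and $\pi_i=e^{\beta_{0i}}/Z_j$. Let $\bar\beta_j$ be any gate slope in $\mathcal C_j$. By (10),

$$w_i=\pi_iW_j+O(E),\qquad\log\frac{W_j}{W_l}=\log\frac{Z_j}{Z_l}+(\bar\beta_j-\bar\beta_l)^\top x+O(E).$$

Integrate (11) over $N_S$, and use the equivalence of norms on polynomials of bounded degree.

- The term $\rho^{2m}$ gives $|\Delta b_i|^{2m}+|\Delta\sigma_i|^m\lesssim E$.
- The term $r=2$ shows that $\sum_{i\in\mathcal C_j}\pi_i[(\Delta a_i^\top x+\Delta b_i)^2+\Delta\sigma_i]$ has coefficients $O(E)$. The trace of its quadratic part gives $\|\Delta a_i\|^2\lesssim E$.
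- The terms $|W_j-p_j|$ give $\bar\beta_j-\bar\beta_l=\beta_j^*-\beta_l^*+O(E)$ and $\log(Z_j/Z_l)=\beta^*_{0j}-\beta^*_{0l}+O(E)$ for $j,l\in S$.

Every pair $j,l$ lies in some $S$. Taking $v=\bar\beta_1-\beta_1^*$ and $c=Z_1e^{-\beta^*_{01}}$ yields $\mathcal D(G)\lesssim E$. When $m=1$, the terms $r=1,2$ bound $|\Delta\mu_i|$ and $|\Delta\sigma_i|$ directly, so all exponents may be taken to be one.

**Part (b).** We first show that the models with at most $k$ experts have Hellinger bracketing entropy

$$H_B(t)\lesssim k\log(k/t)\qquad(0<t<1/2).\tag{12}$$

As in Nguyen et al. (2026), we count routing patterns. Cover the support of $X$ by $O(\delta^{-d})$ cubes of side $\delta$. Record the sign in $\{-,0,+\}$ of every $(\beta_i-\beta_{i'})^\top x$ at every vertex. These are $O(k^2\delta^{-d})$ linear forms in $kd$ variables, so there are at most $(Ck^2\delta^{-d})^{kd}$ patterns.

Call a cube *decided* if each comparison has the same sign at all its vertices. The pattern determines the active set on such a cube. Every undecided cube meets one of at most $k^2$ hyperplanes, so these cubes have total probability $O(k^2\delta)$.

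For a fixed active set, the density and its parameter derivatives are bounded by an envelope $F(y)=Ce^{-cy^2}$. Take a $\delta$-net of $\Omega^k$ in the maximum norm. For each pattern and net point, use the bracket $[0,F]$ on undecided cubes. On decided cubes, use a bracket of width $O(\delta F)$ around the density with the net parameters and the recorded active set.

These brackets cover the class and have $L^1$ width $O(k^2\delta)$, which also bounds their squared Hellinger width. Taking $\delta\asymp t^2/k^2$ and summing over the sizes proves (12).

Theorem 1 of Wong & Shen (1995) provides constants $c_1,\dots,c_4>0$ with the following property. If

$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H_B^{1/2}(t/c_3)\,dt\le c_4\sqrt n\,\epsilon^2,$$

then, outside an event of probability at most $4e^{-c_2n\epsilon^2}$, every density in the class whose square root is at $L^2$ distance at least $\epsilon$ from that of the truth has likelihood ratio below $e^{-c_1n\epsilon^2}$. By (12), the condition holds for $\epsilon=C\sqrt{k\log(n)/n}$.

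Apply this first with $k=k_n$. For large $n$ it gives $H(\bar g_{\widehat G_n})\le\varepsilon_0$, so $\widehat G_n$ has $mk_*$ experts by part (a). Apply it again to the fixed class $\Omega^{mk_*}$. This gives $H(\bar g_{\widehat G_n})\lesssim\sqrt{\log(n)/n}$, and part (a) transfers the bound to $\mathcal D$. Both exceptional events have probability $O(n^{-c})$. ∎

### B.3 Sharpness of the Expert Exponents

We use Gaussian quadrature, as in the lower bounds of Wu & Yang (2020). Let $m\ge2$, and let $(\pi_l,z_l)_{l\le m}$ be the Gauss–Hermite rule, which matches the first $2m-1$ moments of $N(0,1)$. Suppose that the interior of $\Omega$ contains the parameters of a clone whose copies have relative weights $\pi_l$. We perturb the copies of one expert $j$ and leave the gate unchanged.

First set $(b_l,\sigma_l)=(b_j^*+tz_l,\ \sigma_j^*-t^2)$. Then

$$\sum_l\pi_l\exp(tz_lz-t^2z^2/2)=1+O((tz)^{2m}),$$

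so the derivatives of the density in $t$ of orders $1,\dots,2m-1$ vanish at zero. For small $t$, the derivative of order $2m$, squared and divided by $f(\cdot|\theta_j^*(x))$, has a uniformly bounded integral. Hence $H=O(t^{2m})$.

Alternatively, set $a_l=a_j^*+tz_le$ for a unit vector $e$. Since $\sum_l\pi_lz_l=0$, the same argument gives $H=O(t^2)$.

Take $t$ to be a small multiple of $n^{-1/(4m)}$ in the first case and of $n^{-1/4}$ in the second. The laws of the sample under the clone and under the perturbed model are then within total variation distance $1/2$. By Le Cam's two-point argument, no estimator improves on the rates $n^{-1/4}$, $n^{-1/(4m)}$ and $n^{-1/(2m)}$ for $a$, $b$ and $\sigma$, up to relabelling, uniformly over a neighbourhood of the clone. ∎
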